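# Which Unconditional Quantile Effects Are Compatible with a Conditional Quantile Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes, up to $L^1$ closure, the unconditional quantile partial effect curves that can accompany a given slope curve in a linear quantile regression. The sharp bounds on the effect of a covariate on inequality are given by the increasing and decreasing isotonic regressions of its slope. Hence a monotone conditional pattern can be flattened or broken, but never reversed. An affine slope curve loses a fraction of its trend exactly equal to the Azadkia–Chatterjee coefficient of the outcome on the covariates, and we find the sharp region for every other slope curve. When the slope is monotone and of one sign, every compatible monotone curve can be approximated without any control variable. With independent covariates on $[0,1]$, monotonicity is always inherited if and only if each $\log X_j$ and $\log(1-X_j)$ has a log-concave density. We illustrate the bounds with published Engel curve estimates.

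## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) is usually reported by plotting the coefficient of one covariate against the quantile level. This plot is the conditional quantile partial effect (CQPE) curve. Questions about inequality concern a different curve, the unconditional quantile partial effect (UQPE) of Firpo, Fortin and Lemieux (2009). It records how each marginal quantile of the outcome responds when the covariate is shifted for everyone.

Alejo, Galvao, Martinez-Iriarte and Montes-Rojas (2025), henceforth AGMM, compute the second curve from the first. Their formula uses a matching map, which depends on all the regression coefficients and on the distribution of the covariates. They call variation along the two curves $\eta$-heterogeneity and $\tau$-heterogeneity, and they observe that a flat CQPE curve gives a flat UQPE curve. In their application to non-durable expenditures the CQPE curve falls, while recentered influence function (RIF) estimates of the UQPE rise. Could both be right?

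This paper studies the general question. We fix the slope curve of one covariate, leave the rest of the model free, and ask which UQPE curves can occur. There are four findings.

First, we obtain the whole compatible set (Theorem 1). A monotone curve belongs to it if and only if its integral lies between the convex and concave envelopes of the integrated slope (Theorem 2). This gives sharp bounds on the effect on every rank-weighted measure of inequality.

Second, we determine how the loss of heterogeneity depends on the explanatory power of the covariates (Theorem 3). If the CQPE curve is affine, the least squares trend of the UQPE curve is $1-T$ times its trend, where $T$ is the Azadkia–Chatterjee coefficient. For other slope curves we give the exact joint range of $T$ and the trend.

Third, for a monotone slope of one sign, all compatible monotone curves are already generated by regressions on a single log-uniform covariate (Theorem 4). This is the most delicate construction in the paper.

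Finally, for independent bounded covariates we give a necessary and sufficient condition for monotone CQPE curves always to produce monotone UQPE curves (Theorem 5). Among smooth densities bounded away from zero, only the uniform satisfies it.

**Related Literature.** The closest earlier restriction that we know is due to Alejo, Favata, Montes-Rojas and Trombetta (2021). They note that the UQPE, being a weighted average of CQPEs, is bounded by their range. Example 1 and Section 5 show how much that bound leaves out. Kato and Sasaki (2026) obtain root-$n$ inference in the AGMM model, and Zhang, Jin and Lin (2024) estimate effects averaged over intervals of outcomes. Those papers concern estimation at a given distribution.

Several of our tools come from elsewhere. The link between averaging and the convex order goes back to Hardy, Littlewood and Pólya (1929) and Blackwell (1953), and our separation argument is in the style of Strassen (1965). Theorem 2 combines ironing (Myerson, 1981; Kleiner, Moldovanu and Strack, 2021) with the tangent construction of Chacon and Walsh (1976). The sufficiency half of Theorem 5 is a relative of Efron (1965) and rests on a result of Keilson and Sumita (1982).

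Section 2 sets up the model, and Section 3 describes the compatible set. Section 4 examines the role of the covariates. Section 5 contains the illustration, and Section 6 concludes. Proofs are in Appendix A.

## 2 Quantile Partial Effects and Ranks

We index conditional quantiles by $\eta$ and unconditional quantiles by $\tau$. Let
$$Y=a(U)+X'\beta(U),\qquad X=(X_1,\dots,X_d)'. \tag{1}$$
The covariate of interest is $X_1$, and its CQPE curve is $b=\beta_1$. The other covariates are controls.

**Assumption 1.**

(i) $U$ is uniform on $(0,1)$ and independent of $X$.

(ii) The functions $a$ and $\beta$ are $C^1$ on $(0,1)$, and $b$ is $C^1$ on $[0,1]$. The map $\eta\mapsto a(\eta)+x'\beta(\eta)$ is strictly increasing for each $x$ in the support of $X$.

(iii) The variable $a(\eta)+X'\beta(\eta)$ has a density $p(\cdot\mid\eta)$ that is bounded uniformly in $\eta$.

Part (iii) holds, for example, if some covariate has a bounded density given the others and a coefficient bounded away from zero. A *model* means (1) together with Assumption 1.

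Shifting $X_1$ by $\delta$ changes the outcome to $Y+\delta b(U)$. The UQPE curve is therefore
$$\theta(\tau)=\lim_{\delta\to0}\frac{Q_{Y+\delta b(U)}[\tau]-Q_Y[\tau]}{\delta}.$$
An individual's conditional rank is $U$, and the unconditional rank is $V=F_Y(Y)$. The matching map is $\xi_\tau(x)=F_{Y|X}(Q_Y[\tau]\mid x)$. We write $B(\eta)=\int_0^\eta b$ and $\Theta(\tau)=\int_0^\tau\theta$, and we identify curves that agree almost everywhere.

**Lemma 1.** *In every model, $\theta(\tau)$ exists for almost every $\tau$, and*
$$\theta(V)=E[b(U)\mid V],\qquad \big(\tau,\Theta(\tau)\big)=E\big[\big(\xi_\tau(X),\,B(\xi_\tau(X))\big)\big]. \tag{2}$$

The first identity is the AGMM formula, because $U=\xi_\tau(X)$ when $Y=Q_Y[\tau]$. It appears in this form in Kato and Sasaki (2026), and it is a case of the quantile derivative in Gouriéroux, Laurent and Scaillet (2000). The second identity is our starting point. As $\tau$ increases, each individual moves forward along the graph of $B$, and the graph of $\Theta$ is the path of their center of mass.

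Let $\mathcal C(b)$ be the closure in $L^1(0,1)$ of the set of UQPE curves of all models with slope $b$, for any $d$. We call its elements *compatible* with $b$. Sharpness is always meant with respect to this closure.

## 3 The Compatible Set

### 3.1 Characterization

Let $\mathcal V$ be the set of nondecreasing left-continuous maps $(0,1)\to[0,1]$, with the $L^1$ metric. A pair $(U,V)$ of uniform variables is a *monotone coupling* if $V=v(U)$ for a random $v\in\mathcal V$ independent of $U$.

**Theorem 1.** *For $b\in C^1[0,1]$ and $\theta\in L^1(0,1)$, the following are equivalent.*

(i) *$\theta\in\mathcal C(b)$.*

(ii) *$\theta(V)=E[b(U)\mid V]$ for some monotone coupling $(U,V)$.*

(iii) *For all continuous functions $\varphi,\psi$ on $[0,1]$,*
$$\int_0^1(\varphi\theta+\psi)\,d\tau\le\max_{v\in\mathcal V}\int_0^1\big\{\varphi(v(\eta))\,b(\eta)+\psi(v(\eta))\big\}\,d\eta .$$

*In particular, $\mathcal C(b)$ is convex.*

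Thus the only restriction that survives when the controls are left free is that a higher conditional rank gives a stochastically higher unconditional rank.

### 3.2 Sharp bounds

Let $\underline B$ be the greatest convex minorant of $B$ and $\overline B$ its least concave majorant. Their derivatives $b^\uparrow$ and $b^\downarrow$ are the least squares projections of $b$ on the nondecreasing and the nonincreasing functions (Barlow et al., 1972).

**Theorem 2.** *Every compatible $\theta$ satisfies*
$$\underline B(\tau)\le\Theta(\tau)\le\overline B(\tau),\qquad 0\le\tau\le1. \tag{3}$$
*Conversely, every monotone $\theta$ that satisfies (3) is compatible. For each bounded nondecreasing weight function $w$,*
$$\Big\{\int_0^1w\theta:\theta\in\mathcal C(b)\Big\}=\Big[\int_0^1wb^\downarrow,\ \int_0^1wb^\uparrow\Big]. \tag{4}$$

When $E|Y|<\infty$, the integral $\int w\theta$ is the effect of $X_1$ on the index $\int w(\tau)Q_Y[\tau]\,d\tau$. A leading case is the least squares *trend*
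$$\Gamma(\theta)=12\int_0^1(\tau-\tfrac12)\,\theta(\tau)\,d\tau,$$
which is three times the effect on Gini's mean difference.

**Corollary 1.**

(i) *A nonconstant nondecreasing curve is compatible with $b$ only if $B(\eta)<\eta B(1)$ for some $\eta$, and in that case such a curve exists. In particular, none exists when $b$ is nonincreasing. The symmetric statement holds for nonincreasing curves.*

(ii) *In every model, $\int\phi(\theta)\le\int\phi(b)$ for convex $\phi$, and $\int\theta^2<\int b^2$ unless $b$ is constant. Hence the UQPE and CQPE curves coincide only when they are flat.*

**Example 1.** Let $b(\eta)=\eta(1-\eta)$. The range bound $0\le\theta\le1/4$ gives $|\Gamma(\theta)|\le3/8$. The convex order in Corollary 1(ii) gives $|\Gamma(\theta)|\le1/4$, the trend of the increasing rearrangement of $b$. Here $b^\uparrow(\eta)=b(\min\{\eta,1/4\})$, so the sharp bound is $|\Gamma(\theta)|\le27/256$. This hump-shaped slope is compatible with both rising and falling UQPE curves.

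Inequality (3) bounds averages over the tails. For a monotone slope, the bounds for interior intervals are also explicit. Write $\operatorname{av}_I g$ for the average of $g$ over an interval $I$.

**Corollary 2.** *Let $b$ be nondecreasing and $0\le\sigma<\tau\le1$. The sharp bounds over $\mathcal C(b)$ are*
$$\operatorname{av}_{[0,\,(\tau-\sigma)/(1-\sigma)]}b\ \le\ \operatorname{av}_{[\sigma,\tau]}\theta\ \le\ \operatorname{av}_{[\sigma/\tau,\,1]}b .$$

For instance, the average UQPE between the first quartile and the median is at most the average CQPE above the median. As the interval shrinks to an interior point, the bounds tend to $b(0)$ and $b(1)$, which is the range bound.

**Remark 1.** The inequalities in Theorem 2 and Corollary 2 use only (2) and integrability of $b$. They therefore cover unbounded slopes whenever (2) holds.

**Remark 2.** Exogeneity is essential. Let $b$ be positive and increasing, let $W$ be uniform and independent of $U$, and put $X_1=(2-U+\varepsilon W-\varepsilon U)/b(U)$. Then $Y=\varepsilon U+b(U)X_1$ has increasing structural quantiles and equals $2-U+\varepsilon W$. Hence $E[b(U)\mid V=\tau]\to b(1-\tau)$ as $\varepsilon\to0$, which is a complete reversal.

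### 3.3 How much $\eta$-heterogeneity survives

The dispersion of the matching map is summarized by
$$T=6\int_0^1\operatorname{Var}\big(\xi_\tau(X)\big)\,d\tau .$$
This is the dependence coefficient of Dette, Siburg and Stoimenov (2013) and Azadkia and Chatterjee (2021). It is $0$ when $Y$ is independent of $X$, and $1$ when $Y$ is a function of $X$. Let $b_p(\eta)=b(\eta)+p\eta$.

**Theorem 3.** *In every model, $\operatorname{Corr}(U,V)=1-T$. The closure of the set of pairs $(T,\Gamma(\theta))$ over models with slope $b$ consists of the pairs $(T,\gamma)\in[0,1]\times\mathbb R$ such that*
$$\Gamma(b_p^\downarrow)\le\gamma+p(1-T)\le\Gamma(b_p^\uparrow)\qquad\text{for all }p\in\mathbb R. \tag{5}$$
*In particular, if $m\le b'\le M$, then*
$$m(1-T)\le\Gamma(\theta)\le M(1-T),\qquad mT\le\Gamma(b)-\Gamma(\theta)\le MT. \tag{6}$$

For affine $b$, (6) becomes the identity $\Gamma(\theta)=(1-T)\Gamma(b)$, whatever the controls and their coefficients may be.

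## 4 The Role of the Covariates

### 4.1 Regressions without controls

The proof of Theorem 1 uses many dummy variables. One might hope for tighter bounds in a regression on one covariate, such as an Engel curve. For monotone curves there is no gain.

**Theorem 4.** *Let $b\in C^1[0,1]$ be nondecreasing and have no zero. Every nondecreasing $\theta\in\mathcal C(b)$ is an $L^1$ limit of UQPE curves of models*
$$Y=a(U)+b(U)X_1$$
*in which $\log X_1$ is uniform on an interval.*

The nonincreasing case follows on replacing $X_1$ by $-X_1$. Without controls, a zero of $b$ would violate Assumption 1(iii).

Classical results show that every mean-preserving contraction of $b(U)$ is the law of a posterior mean for some signal. Theorem 4 says that, up to closure, the signal can be taken to be the outcome of a bivariate quantile regression.

### 4.2 When monotonicity is inherited

A monotone slope cannot be reversed, but its UQPE curve need not be monotone. The sawtooth $b(2\tau\bmod1)$ is always compatible: in Theorem 1, let $v(\eta)$ equal $\eta/2$ or $(1+\eta)/2$ with equal probabilities. We now ask which covariate distributions exclude such behavior.

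**Assumption 2.** The covariates $X_1,\dots,X_d$ are independent. Each has support $[0,1]$ and a bounded density $f_j$ that is positive and $C^1$ on $(0,1)$.

Other bounded intervals reduce to $[0,1]$ by an affine change of variables.

**Theorem 5.** *Fix a law of $X$ that satisfies Assumption 2. The following are equivalent.*

(i) *In every model with this law of $X$ and a monotone slope $b$, the UQPE curve is monotone in the same direction.*

(ii) *For every $j$, both $\log X_j$ and $\log(1-X_j)$ have log-concave densities.*

*If every $f_j$ is bounded away from zero, these conditions hold if and only if all the covariates are uniform.*

With $\ell_j=f_j'/f_j$, condition (ii) says that $x\ell_j(x)$ and $(1-x)\ell_j(x)$ are both nonincreasing. Beta distributions with both parameters at least one satisfy it. Every truncated normal distribution fails it, although its density is log-concave.

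## 5 Empirical Illustration

For Argentine non-durable expenditures, the arXiv version of AGMM reports conditional income elasticities of $0.778$, $0.784$, $0.776$, $0.738$ and $0.662$ at the levels $0.10$, $0.25$, $0.50$, $0.75$ and $0.90$. We interpolate each reported curve linearly and extend it as a constant in the tails. The resulting slope has mean $0.750$ and crosses its mean once, from above. Thus $b^\uparrow$ is constant, and no rising UQPE curve can accompany it.

**Table 1.** Average UQPE in the bottom and top quarters.

| | Bottom quarter | Top quarter |
|---|---|---|
| Range bound | [0.662, 0.784] | [0.662, 0.784] |
| Bound (3) | [0.750, 0.781] | [0.685, 0.750] |
| AGMM estimator | 0.774 | 0.710 |
| RIF-OLS, linear | 0.702 | 0.742 |
| RIF-OLS, quadratic | 0.680 | 0.776 |
| RIF-OLS, cubic | 0.694 | 0.787 |
| RIF-Logit | 0.628 | 0.806 |

The linear RIF estimates satisfy the range bound at all five levels, yet all four RIF curves violate (3) in the bottom quarter. AGMM doubt the rising pattern partly on grounds of saving behavior. Table 1 shows that no intercept and no income distribution could reconcile it with the interpolated slope. This comparison uses point estimates and extrapolated tails, so it is not a test. It also does not say which specification is at fault.

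## 6 Conclusion

A quantile regression slope restricts the unconditional effects through one fact: unconditional ranks increase stochastically with conditional ranks. This fact yields the compatible set, explicit bounds from isotonic regression, and an exact relation between attenuation and explanatory power.

Three questions remain open. First, we do not know whether a fixed number of controls generates all of $\mathcal C(b)$. Second, Theorem 5 does not cover dependent covariates. Third, turning (3) into a specification test requires inference on the slope in the tails.

## Appendix A

### A.1 Proof of Lemma 1

The distribution functions of $p(\cdot\mid\eta)$ are uniformly Lipschitz. By Fubini's theorem, almost every $y$ is a point at which they have derivative $p(y\mid\eta)$ for almost every $\eta$. Put $f_Y(y)=\int p(y\mid\eta)\,d\eta$ and $h(y)=\int b(\eta)p(y\mid\eta)\,d\eta$. At such a point, dominated convergence gives, for each real $k$,
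$$\Pr\big(Y+\delta b(U)\le y+k\delta\big)=F_Y(y)+\delta\{kf_Y(y)-h(y)\}+o(\delta),$$
and likewise $F_Y'(y)=f_Y(y)$.

Suppose also that $f_Y(y)>0$. Then $y=Q_Y[F_Y(y)]$, and taking $k$ on either side of $h(y)/f_Y(y)$ shows that $\theta(F_Y(y))=h(y)/f_Y(y)$. These points $y$ have probability one. Since $Y=Q_Y[V]$ almost surely, the first identity follows.

The events $\{V\le\tau\}$ and $\{U\le\xi_\tau(X)\}$ agree almost surely. Integrating $1$ and $b(U)$ over them gives the second identity. ∎

### A.2 Two continuity lemmas

For bounded $g$ and continuously distributed $Y$, call $\tau\mapsto E[g(U)\mid F_Y(Y)=\tau]$ the *$g$-curve* of $Y$.

**Lemma 2.** *Let $Y_n=Y+\Delta_n$ with $\Delta_n\to0$ almost surely. Suppose that $U$ and all the $\Delta_n$ are functions of a random element given which $Y$ has a density. Then the $g$-curves of $Y_n$ converge in $L^1$ to the $g$-curve of $Y$.*

*Proof.* Translation is continuous in $L^1$. By dominated convergence, the law of $(U,Y_n)$ therefore converges in total variation to that of $(U,Y)$. Let $f_n$ and $F_n$ be the density and distribution function of $Y_n$, and let $h_n(y)=E[g(U)\mid Y_n=y]f_n(y)$. Then $f_n\to f$ and $h_n\to h$ in $L^1$, and $F_n\to F$ uniformly, where $f,h,F$ refer to $Y$. Write $\theta_n$ and $\theta$ for the curves. For continuous $\varphi$,
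$$\|\theta_n-\varphi\|_1=\int|h_n-\varphi(F_n)f_n|\ \to\ \int|h-\varphi(F)f|=\|\theta-\varphi\|_1 .$$
Hence $\limsup\|\theta_n-\theta\|_1\le2\|\theta-\varphi\|_1$, which can be made arbitrarily small. ∎

**Lemma 3.** *Let $L_\lambda$ and $L$ be $C^1$ functions with positive derivatives on an open interval. Suppose that $L_\lambda\to L$ and $L_\lambda'\to L'$ locally uniformly. For integrable $\rho$, the image of $\rho(x)\,dx$ under $L_\lambda$ converges in total variation to its image under $L$.*

*Proof.* Taking images does not increase total variation, so we may assume that $\rho$ is continuous with compact support. The image densities $(\rho/L_\lambda')\circ L_\lambda^{-1}$, extended by zero, converge pointwise. For large $\lambda$ they are uniformly bounded and supported in a fixed compact set. ∎

### A.3 Proof of Theorem 1

For bounded measurable $g$, let $\mathcal M(g)$ be the set of curves $E[g(U)\mid V=\cdot\,]$ arising from monotone couplings.

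*Equivalence of (ii) and (iii).* We prove this for any such $g$ in place of $b$. If (ii) holds, the left side of (iii) is the expectation over $v$ of the integral on the right, so (iii) holds.

Conversely, $\mathcal V$ is compact by Helly's theorem. Associate with $v\in\mathcal V$ the pair of images of $g(\eta)\,d\eta$ and $d\eta$ under $v$. This map is weak* continuous by bounded convergence. The averages of these pairs under probability measures on $\mathcal V$ therefore form a convex, weak* compact set.

If $(\theta\,d\tau,d\tau)$ were outside this set, a pair $(\varphi,\psi)$ would separate it strictly, contradicting (iii). So there is a random $v$, which we take independent of $U$, such that
$$E\psi(v(U))=\int\psi,\qquad E[g(U)\varphi(v(U))]=\int\varphi\theta$$
for all continuous $\varphi,\psi$. This is (ii). It follows from (iii) that $\mathcal M(g)$ is convex and closed in $L^1$.

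*(i) implies (ii).* In a model, $v(\eta)=F_Y(a(\eta)+X'\beta(\eta))$ defines a monotone coupling. Apply Lemma 1 and the closedness of $\mathcal M(b)$.

*(ii) implies (i).* Let $V^*=v(U^*)$ be a monotone coupling. We construct models with slope $b$ whose $g$-curves approximate $E[g(U^*)\mid V^*=\cdot\,]$, simultaneously for any finite collection of continuous $g$.

Fix $N$. Draw $U_i$ uniformly from $((i-1)/N,i/N)$, independently of $v$, and put $S_i=\lceil Nv(U_i)\rceil$. The vector $S=(S_1,\dots,S_N)$ is nondecreasing and takes finitely many values. Let $U,W,W'$ be uniform and independent of one another and of $S$. Put
$$I=\lceil NU\rceil,\qquad Y_0=S_I-1+W .$$
The pair $(I,S_I)$ has the law of $(\lceil NU^*\rceil,\lceil NV^*\rceil)$, so $Y_0/N$ is uniform. On the $k$th of $N$ equal bins, the $g$-curve of $Y_0$ equals $E[g(U)\mid S_I=k]$. This differs from the average of $E[g(U^*)\mid V^*=\cdot\,]$ over that bin by at most twice the modulus of continuity of $g$ at $1/N$. Bin averages of an integrable function converge to it in $L^1$, so these curves have the required limit as $N\to\infty$.

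It remains to approximate $Y_0$ by a model. For each value $s$ of $S$, choose nondecreasing $C^1$ functions $a_{s,\varepsilon}$ that converge almost everywhere to $\eta\mapsto s_{\lceil N\eta\rceil}-1$ as $\varepsilon\to0$. Take $C>\max|b'|$ and set
$$Y_\varepsilon=\varepsilon CU+b(U)\,\varepsilon W'+W+\sum_s\mathbf 1\{S=s\}\,a_{s,\varepsilon}(U).$$
This has the form (1), with $X_1=\varepsilon W'$ and with $W$ and the indicators as controls. Its derivative in $U$ is positive, and its density given $U$ is at most one. Thus Assumption 1 holds. By Lemma 2, conditioning on $(U,S,W')$, its $g$-curves converge to those of $Y_0$. ∎

### A.4 Proof of Theorem 2

By (2) and Jensen's inequality, $\Theta(\tau)\ge E\,\underline B(\xi_\tau(X))\ge\underline B(\tau)$. The upper bound is symmetric, and both bounds pass to $L^1$ limits.

For the converse we use two operations.

*Composition.* If $g_1\in\mathcal M(g)$, then $\mathcal M(g_1)\subset\mathcal M(g)$. To see this, draw the two random maps independently and compose them.

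*Pooling.* Let $O\subset(0,1)$ be open and let $W$ be uniform. Put $v(\eta)=s+W(t-s)$ on each component $(s,t)$ of $O$, put $v(\eta)=\eta$ elsewhere, and take the left-continuous version. This defines a monotone coupling. Its effect is to replace the primitive of $g$ by its chord on each component of $O$.

Pooling on $\{B>\underline B\}$ gives $b^\uparrow\in\mathcal M(b)$. Now let $\theta$ be nondecreasing and satisfy (3). Then $\Theta$ is convex and agrees with $\underline B$ at $0$ and $1$, so $\theta$ is bounded. Let $A_1,A_2,\dots$ be supporting lines of $\Theta$ at a dense sequence of points. Define $C_0=\underline B$ and $C_k=\max\{C_{k-1},A_k\}$.

We have $A_k\le\Theta=C_{k-1}$ at both endpoints. So $\{A_k>C_{k-1}\}$ is either empty or an open interval on which $A_k$ is the chord of $C_{k-1}$. By pooling and composition, $C_k'\in\mathcal M(b)$ for all $k$. The functions $C_k$ are convex and uniformly Lipschitz, and they converge to $\Theta$. Hence $C_k'\to\theta$ almost everywhere and in $L^1$, and $\theta\in\mathcal M(b)=\mathcal C(b)$. For nonincreasing $\theta$, apply this argument to $-b$ and $-\theta$.

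Finally, integration by parts gives $\int w(b^\uparrow-\theta)=\int(\Theta-\underline B)\,dw\ge0$ for every compatible $\theta$, and the lower bound in (4) is similar. Both $b^\uparrow$ and $b^\downarrow$ are compatible and $\mathcal C(b)$ is convex, so the whole interval is attained. ∎

### A.5 Proofs of Corollaries 1 and 2

*Corollary 1.* A nonconstant nondecreasing compatible $\theta$ has $\underline B(\tau)\le\Theta(\tau)<\tau B(1)$ on $(0,1)$. This forces $B$ to fall below its chord somewhere. Conversely, if it does, then $b^\uparrow$ is nonconstant. This proves (i).

The first claim in (ii) is Jensen's inequality. If $\int\theta^2=\int b^2$, then $b(U)=\theta(F_Y(Y))$ almost surely. For each $y$, the set of $\eta$ with $b(\eta)=\theta(F_Y(y))$ and $b'(\eta)\ne0$ is countable. Since $(U,Y)$ has a joint density, $b'(U)=0$ almost surely, and $b$ is constant. ∎

*Corollary 2.* Put $c=b(\sigma/\tau)$. In a monotone coupling, $\Pr(V\le\tau\mid U=\eta)$ is nonincreasing in $\eta$ and has integral $\tau$. Chebyshev's inequality for oppositely ordered functions gives
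$$\int_\sigma^\tau(\theta-c)\le E\big[(b(U)-c)_+\mathbf 1\{V\le\tau\}\big]\le\tau\int_{\sigma/\tau}^1(b-c).$$
Dividing by $\tau-\sigma$ gives the upper bound. It is attained when $v(\eta)=\tau\eta$ with probability $\tau$, and $v(\eta)=\tau+(1-\tau)\eta$ otherwise. For the lower bound, apply the upper bound to the coupling $(1-U,1-V)$ and the slope $-b(1-\eta)$. ∎

### A.6 Proof of Theorem 3

Since $E[U\mathbf 1\{V\le\tau\}]=\frac12E\,\xi_\tau(X)^2$, integration over $\tau$ gives $E[U(1-V)]=\frac16+\frac T{12}$. Thus
$$\operatorname{Corr}(U,V)=12\operatorname{Cov}(U,V)=1-T .$$
Also $\Gamma(\theta)=12\operatorname{Cov}(b(U),V)$.

Apply the construction in A.3 with $g(\eta)=\eta$ and $g=b$. It shows that the pairs $(1-T,\Gamma(\theta))$ from models have the same closure as the pairs
$$\big(12\operatorname{Cov}(U,V),\ 12\operatorname{Cov}(b(U),V)\big)$$
from all monotone couplings. The latter set is bounded, and it is convex because couplings can be mixed.

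By Theorems 1 and 2, its support function in the direction $(p,q)$ is $\Gamma(g^\uparrow)$, where $g(\eta)=p\eta+qb(\eta)$. A closed convex set is determined by its support function. The directions with $q=0$ give $0\le T\le1$. Those with $q=\pm1$ give (5), since $(-g)^\uparrow=-g^\downarrow$.

For $p=-m$, the function $b_p$ is nondecreasing, so $b_p^\uparrow=b_p$ and $b_p^\downarrow$ is constant. For $p=-M$ the roles are exchanged. Substituting these two values in (5) gives (6). ∎

### A.7 Proof of Theorem 4

The change $(Y,U)\mapsto(-Y,1-U)$ replaces $b(\eta)$ by $-b(1-\eta)$ and $\theta(\tau)$ by $-\theta(1-\tau)$. We may therefore assume that $b>0$.

We take $X_1=e^{\lambda W}$, with $W$ uniform and $\lambda$ large, and view the population as the unit square of pairs $(u,w)$. The idea is to remove the highest outcomes from the top edge and the right edge of a rectangle at the same time. The two speeds are chosen so that each removed layer has a prescribed mean slope. When a constraint in (3) binds, we cut the rectangle vertically and continue in each piece.

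**Lemma 4.** *Let $g$ be continuous and strictly increasing on $[0,1]$, and let $R=(s,t)\times(0,r)\subset(0,1)^2$. Let $z_1<\dots<z_N$, and let $p_1,\dots,p_N>0$ have partial sums $P_k$, with $P_N=r(t-s)$. Suppose that*
$$\sum_{i\le k}p_iz_i\ge r\int_s^{s+P_k/r}g,\qquad k=1,\dots,N,\quad\text{with equality for }k=N. \tag{A.1}$$
*Then there exist a constant $K\ge1$, nondecreasing functions $a_\lambda:(s,t)\to[0,Ke^{\lambda r}]$, and a function $Z$ on $R$ that equals $z_i$ on a set of area $p_i$, such that $Y_\lambda(u,w)=a_\lambda(u)+b(u)e^{\lambda w}$ has the following properties as $\lambda\to\infty$.*

(P1) *The image under $Y_\lambda$ of the signed measure $(g(u)-Z)\,du\,dw$ on $R$ tends to zero in total variation.*

(P2) *For almost every pair $\omega,\omega'\in R$ with $Z(\omega)<Z(\omega')$, eventually $Y_\lambda(\omega)<Y_\lambda(\omega')$.*

*Proof.* We use induction on $N$. Put $L_\lambda=\lambda^{-1}\log Y_\lambda$. Since this transformation is injective, it suffices to verify (P1) for $L_\lambda$.

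*Case 1: $N=1$.* Take $a_\lambda=0$ and $Z=z_1$, so that $L_\lambda=w+\lambda^{-1}\log b(u)$. By (A.1), $z_1$ is the average of $g$ on $(s,t)$. The image of the signed measure under $(u,w)\mapsto w$ is therefore zero. Applying Lemma 3 for each $u$ and integrating over $u$ gives (P1). Property (P2) is vacuous.

*Case 2: equality holds in (A.1) for some $k<N$.* Cut $R$ at $u=s+P_k/r$. The left rectangle satisfies the hypotheses with $z_1,\dots,z_k$, and the right one with $z_{k+1},\dots,z_N$. Apply the induction hypothesis to both, with a common constant $K_0$. Then add $(K_0+\max b)e^{\lambda r}$ to the right-hand function $a_\lambda$.

The combined function is nondecreasing, and it obeys the required bound with $K=2K_0+\max b$. Every outcome on the right exceeds every outcome on the left, so (P2) holds. Translation preserves total variation, so (P1) holds.

*Case 3: $N\ge2$ and (A.1) is strict for all $k<N$.* Put $z=z_N$ and $H(u)=\int_s^u(z-g)$. The equality in (A.1) says that
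$$rH(t)=c,\qquad\text{where }c=\sum_{i<N}p_i(z-z_i)>0 .$$
In particular $z>g(s)$. Subtracting the strict inequality for $k=N-1$ from the equality gives
$$p_Nz<r\int_{t-p_N/r}^tg\le p_N\,g(t). \tag{A.2}$$
Hence $g(t_*)=z$ for some $t_*\in(s,t)$. On $[t_*,t]$ the function $H$ is positive and decreasing. Define $\alpha(u)=c/H(u)$ there. Then $\alpha$ is $C^1$, with $\alpha'>0$ on $(t_*,t]$ and $\alpha(t)=r$.

For $u\in[t_*,t]$, consider the rectangle $(s,u)\times(0,\alpha(u))$. Keep $p_1,\dots,p_{N-1}$, and replace $p_N$ by
$$p_N(u)=\alpha(u)(u-s)-P_{N-1}.$$
The equality in (A.1) continues to hold, because $\alpha(u)H(u)=c$.

Decrease $u$ from $t$. Stop at the first point $t'$ at which either $p_N(t')=0$ or an inequality with $k<N$ becomes an equality. Such a point exists in $[t_*,t)$. Otherwise, by continuity, (A.2) would apply to the rectangle with $u=t_*$ and would give $z<g(t_*)$.

Let $r'=\alpha(t')$ and $R'=(s,t')\times(0,r')$. If $p_N(t')=0$, the induction hypothesis applies to $R'$. If not, Case 2 applies. Either way we obtain $K$, $a_\lambda$ and $Z$ for $R'$. Extend them by
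$$a_\lambda(u)=Ke^{\lambda\alpha(u)}\ \text{ for }t'\le u<t,\qquad Z=z\ \text{ on }D=R\setminus R'.$$
The extended $a_\lambda$ is nondecreasing and at most $Ke^{\lambda r}$. The area of $D$ is $p_N-p_N(t')$, so $Z$ has the required distribution.

Redefine $\alpha(u)=r'$ for $u<t'$, and let $L(u,w)=\max\{\alpha(u),w\}$. For $u_0\in[t',t]$, the set $D\cap\{L\le\alpha(u_0)\}$ agrees, up to a null set, with $\big((s,u_0)\times(0,\alpha(u_0))\big)\setminus R'$. The integral of $g-z$ over it is
$$-\alpha(u_0)H(u_0)+\alpha(t')H(t')=0 .$$
Thus the image under $L$ of $(g-z)\mathbf 1_D\,du\,dw$ is zero.

To transfer this conclusion to $L_\lambda$, split $D$ into two parts, ignoring a null set.

- Where $w>\alpha(u)$, fix $u$. Since $a_\lambda(u)\le Ke^{\lambda\alpha(u)}$, we have $L_\lambda\to w$ and $\partial_wL_\lambda=b(u)e^{\lambda w}/Y_\lambda\to1$, locally uniformly in $w$.
- Where $w<\alpha(u)$, necessarily $u>t'$. Fix $w$. Locally uniformly in $u$, we have $L_\lambda\to\alpha(u)$ and
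$$0<\partial_uL_\lambda=\frac{K\alpha'(u)e^{\lambda\alpha(u)}+\lambda^{-1}b'(u)e^{\lambda w}}{Ke^{\lambda\alpha(u)}+b(u)e^{\lambda w}}\to\alpha'(u).$$

Apply Lemma 3 to each section, and integrate over the fixed variable by dominated convergence. The image of $(g-z)\mathbf 1_D\,du\,dw$ under $L_\lambda$ then tends to zero in total variation. Together with (P1) on $R'$, this gives (P1) on $R$.

Finally, $\limsup L_\lambda\le r'$ on $R'$, while $L_\lambda\to L>r'$ almost everywhere on $D$. Since $Z$ takes its largest value on $D$, (P2) extends from $R'$ to $R$. ∎

We now prove the theorem. Fix $\kappa>0$ and $N$. Put $g(\eta)=b(\eta)+\kappa\eta$, and let $\vartheta$ be the step function obtained by averaging $\theta(\tau)+\kappa\tau$ over $N$ equal bins. Its values $z_1,\dots,z_N$ are strictly increasing. Since $\underline B=B$, (3) gives (A.1) for $R=(0,1)^2$ and $p_i=1/N$.

Let $Y_\lambda=Y_\lambda(U,W)$ be given by Lemma 4, and let $V_\lambda$ be its rank. Its density given $U$ is at most $1/(\lambda\min b)$, so $V_\lambda$ is uniform. By (P2) and Fatou's lemma, almost surely on $\{Z=z_i\}$ all limit points of $V_\lambda$ lie in $[(i-1)/N,i/N]$. The probability that $V_\lambda$ is within $\epsilon$ of a bin endpoint is at most $2N\epsilon$. It follows that $\Pr(\vartheta(V_\lambda)\ne Z)\to0$. By (P1),
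$$E\big|E[g(U)\mid Y_\lambda]-\vartheta(V_\lambda)\big|\le E\big|E[g(U)-Z\mid Y_\lambda]\big|+E|Z-\vartheta(V_\lambda)|\to0 .$$

So the $g$-curve of $Y_\lambda$ tends to $\vartheta$ in $L^1$. Its $b$-curve differs from its $g$-curve by at most $\kappa$. Taking $\kappa$ small, then $N$ large, and then $\lambda$ large makes the $b$-curve arbitrarily close to $\theta$.

For this fixed $\lambda$, approximate $a_\lambda$ almost everywhere by $C^1$ functions with positive derivative. Since $b'\ge0$ and $X_1>0$, the resulting outcomes satisfy Assumption 1. By Lemmas 1 and 2, their UQPE curves converge to the $b$-curve of $Y_\lambda$. ∎

### A.8 Proof of Theorem 5

Write $A\le_{lr}A'$ if
$$\Pr(A\in I)\Pr(A'\in J)\ge\Pr(A\in J)\Pr(A'\in I)$$
whenever the interval $I$ lies to the left of the interval $J$. This is the likelihood ratio order. We use two standard facts about variables with log-concave densities.

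- If $A\le_{lr}A'$ and $c\le c'$, then $A+c\le_{lr}A'+c'$.
- If $(A_j,A_j')$ are independent pairs with $A_j\le_{lr}A_j'$ for every $j$, then $\sum_jA_j\le_{lr}\sum_jA_j'$, and both sums have log-concave densities.

For the ordering of sums, see Keilson and Sumita (1982) or Shaked and Shanthikumar (2007, Theorem 1.C.9).

*(ii) implies (i).* The functions $x\ell_j(x)$ and $(1-x)\ell_j(x)$ are nonincreasing. So is their sum $\ell_j$, and hence $f_j$ is log-concave.

Fix $\eta<\eta'$. Put $Z_j=X_j$ if $\beta_j(\eta')\ge\beta_j(\eta)$, and $Z_j=1-X_j$ otherwise. Then
$$a(\eta)+X'\beta(\eta)=c+\sum_j\mu_jZ_j,\qquad a(\eta')+X'\beta(\eta')=c'+\sum_j\mu_j'Z_j,$$
with $\mu_j\le\mu_j'$. Moreover $c\le c'$, because the origin belongs to the support of $(Z_1,\dots,Z_d)$.

Suppose first that all these coefficients are nonzero. Then $\mu_jZ_j\le_{lr}\mu_j'Z_j$. For positive coefficients, this holds because their logarithms are ordered translates of the log-concave variable $\log Z_j$. For negative coefficients it follows by reflection, and for coefficients of opposite signs the supports are ordered. The two facts above now give
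$$a(\eta)+X'\beta(\eta)\le_{lr}a(\eta')+X'\beta(\eta').$$
If some coefficients vanish, add a small $\varepsilon$ to every $\mu_j$ and $\mu_j'$ and let $\varepsilon\to0$. The inequality passes to the limit because the limiting laws have no atoms.

Let $\pi_I(\eta)=\Pr(Y\in I\mid U=\eta)$. For $I$ to the left of $J$,
$$\int b\pi_J\int\pi_I-\int b\pi_I\int\pi_J=\iint_{\eta<\eta'}\{b(\eta')-b(\eta)\}\{\pi_I(\eta)\pi_J(\eta')-\pi_J(\eta)\pi_I(\eta')\}\,d\eta\,d\eta' .$$
The second factor in the double integral is nonnegative. Thus the averages of $\theta$ over ordered intervals are ordered in the direction of $b$. Lebesgue's differentiation theorem gives (i).

*(i) implies (ii).* Suppose that (ii) fails. Then some $Z\in\{X_j,1-X_j\}$ has a density $f$ and a score $\ell=f'/f$ such that $y\ell(y)$ is not nonincreasing. Choose $0<y_1<y_2<1$ and $\kappa>0$ with
$$(\kappa+y_1)\ell(y_1)<(\kappa+y_2)\ell(y_2).$$
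The outcome $Y=Z+\varepsilon U(\kappa+Z)$ satisfies Assumption 1. For fixed $y\in(0,1)$, uniformly in $\eta$,
$$p(y\mid\eta)=\frac1{1+\varepsilon\eta}f\Big(\frac{y-\varepsilon\kappa\eta}{1+\varepsilon\eta}\Big)=f(y)\big[1-\varepsilon\eta\{1+(\kappa+y)\ell(y)\}\big]+o(\varepsilon).$$
Therefore
$$E[U\mid Y=y]=\frac12-\frac\varepsilon{12}\{1+(\kappa+y)\ell(y)\}+o(\varepsilon).$$
For small $\varepsilon$, this function is larger at $y_1$ than at $y_2$. Near both points it is continuous and $f_Y$ is positive. Hence the curve $e(\tau)=E[U\mid V=\tau]$ is not almost everywhere equal to a nondecreasing function.

If $j=1$, then $b(\eta)=\pm(1+\varepsilon\eta)$ and $\theta=\pm(1+\varepsilon e)$ with the same sign, so (i) fails.

If $j>1$, consider $Y+\gamma UX_1$ with $\gamma>0$. This is a model with the increasing slope $b(\eta)=\gamma\eta$. By Lemma 2, $\theta/\gamma\to e$ in $L^1$ as $\gamma\to0$. The nondecreasing functions form a closed subset of $L^1$, so (i) fails for small $\gamma$.

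*The last assertion.* Suppose that (ii) holds and that $x_0\ell_j(x_0)=c>0$ for some $x_0$. Then $\ell_j(x)\ge c/x$ on $(0,x_0)$, so $f_j(x)\le f_j(x_0)(x/x_0)^c\to0$ as $x\to0$. A density bounded away from zero must therefore have $\ell_j\le0$. The same argument for $1-X_j$ gives $\ell_j\ge0$, so $f_j$ is constant. Conversely, the uniform density satisfies (ii). ∎

## References

Alejo, J., F. Favata, G. Montes-Rojas and M. Trombetta (2021): "Conditional vs. Unconditional Quantile Regression Models: A Guide to Practitioners," *Economía*, 44(88), 76–93.

Alejo, J., A. F. Galvao, J. Martinez-Iriarte and G. Montes-Rojas (2025): "Unconditional Quantile Partial Effects via Conditional Quantile Regression," *Journal of Econometrics*; arXiv:2301.07241.

Azadkia, M. and S. Chatterjee (2021): "A Simple Measure of Conditional Dependence," *Annals of Statistics*, 49, 3070–3102.

Barlow, R. E., D. J. Bartholomew, J. M. Bremner and H. D. Brunk (1972): *Statistical Inference under Order Restrictions*, Wiley.

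Blackwell, D. (1953): "Equivalent Comparisons of Experiments," *Annals of Mathematical Statistics*, 24, 265–272.

Chacon, R. V. and J. B. Walsh (1976): "One-Dimensional Potential Embedding," *Séminaire de Probabilités X*, 19–23.

Dette, H., K. F. Siburg and P. A. Stoimenov (2013): "A Copula-Based Non-parametric Measure of Regression Dependence," *Scandinavian Journal of Statistics*, 40, 21–41.

Efron, B. (1965): "Increasing Properties of Pólya Frequency Functions," *Annals of Mathematical Statistics*, 36, 272–279.

Firpo, S., N. M. Fortin and T. Lemieux (2009): "Unconditional Quantile Regressions," *Econometrica*, 77, 953–973.

Gouriéroux, C., J. P. Laurent and O. Scaillet (2000): "Sensitivity Analysis of Values at Risk," *Journal of Empirical Finance*, 7, 225–245.

Hardy, G. H., J. E. Littlewood and G. Pólya (1929): "Some Simple Inequalities Satisfied by Convex Functions," *Messenger of Mathematics*, 58, 145–152.

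Kato, R. and Y. Sasaki (2026): "Root-$n$ Asymptotically Normal Estimation of Unconditional Quantile Partial Effects," arXiv:2612.00350.

Keilson, J. and U. Sumita (1982): "Uniform Stochastic Ordering and Related Inequalities," *Canadian Journal of Statistics*, 10, 181–198.

Kleiner, A., B. Moldovanu and P. Strack (2021): "Extreme Points and Majorization: Economic Applications," *Econometrica*, 89, 1557–1593.

Koenker, R. and G. Bassett (1978): "Regression Quantiles," *Econometrica*, 46, 33–50.

Myerson, R. B. (1981): "Optimal Auction Design," *Mathematics of Operations Research*, 6, 58–73.

Shaked, M. and J. G. Shanthikumar (2007): *Stochastic Orders*, Springer.

Strassen, V. (1965): "The Existence of Probability Measures with Given Marginals," *Annals of Mathematical Statistics*, 36, 423–439.

Zhang, Z., Z. Jin and L. Lin (2024): "Identification and Auto-debiased Machine Learning for Outcome Conditioned Average Structural Derivatives," arXiv:2211.07903.
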